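# Optimal Rates of Estimation in Bivariate Probit Models with Weak or No Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper measures how much can be learned from a bivariate probit model with a dummy endogenous regressor when the excluded instruments are weak or absent. Han and Lee (2019) argue from a numerical example that, without instruments, the model is at best weakly identified. We determine how weak it is. We assume normal errors, a compact parameter space, and bounded regressors satisfying a support condition; with one covariate and no instrument, the condition asks for three covariate values. If the instrument coefficients have size at least $g$ and the covariate coefficients have size at least $h$, with $g,h\le1$, the minimax rate for the conditional average treatment effect (ATE) is
$$\min\{1,\ (ng^2)^{-1/2},\ (nh^4)^{-1/6}\},$$
and maximum likelihood (ML) attains it. The Fisher information is singular on an explicit set. At identified interior points, ML converges at rate $n^{-1/2}$ off this set, and at rate $n^{-1/4}$ or $n^{-1/6}$ on it. Near the set the likelihood can have two competing peaks. As a result, the $t$-test of no treatment effect with outer-product standard errors has asymptotic size at least one half, for any fixed critical value. The likelihood ratio test with a $\chi^2_3$ critical value is asymptotically valid, uniformly over compact sets of identified interior points.

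## 1 Introduction

This paper asks how accurately the effect of a binary endogenous treatment can be estimated when identification rests partly or wholly on functional form. The model is
$$
\begin{aligned}
Y&=\mathbf 1[\beta_0+X'\beta+\delta D\ge\varepsilon],\\
D&=\mathbf 1[\alpha_0+X'\alpha+Z'\gamma\ge\nu],
\end{aligned}\tag{1.1}
$$
where $(\varepsilon,\nu)$ is standard bivariate normal with correlation $\rho$. The covariates $X$ enter both equations. The instruments $Z$ may be strong, weak, irrelevant or absent.

Whether instruments are needed in (1.1) has been debated since Heckman (1978). Wilde (2000) argues, by counting equations, that a varying covariate suffices. Mourifié and Méango (2014) and Han and Lee (2019, hereafter HL19) give counterexamples with a binary covariate. Han and Vytlacil (2017) prove identification with a relevant instrument, and the root-$n$ theory of HL19 is built on that result.

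For richer covariates and no instrument, HL19 (Section 2.3.1) compute a nearly normal error distribution under which identification appears to fail. They infer that the bivariate probit model is at best weakly identified, and they note that they have no formal derivation. This leaves open how far their root-$n$ conclusions can be extended as the instrument disappears.

We answer this question for the normal model, under Assumptions 1–3 below. These require a compact parameter space, bounded regressors, and a support condition that rules out binary components of $X$. There are four contributions.

First, we compute the statistical distance between any two parameter values, up to constant factors. The formula separates the information supplied by the instrument from the information supplied by functional form. It shows that the Fisher information is singular exactly on
$$\mathcal S=\{\gamma=0,\ \alpha=\rho\beta\}.$$

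Second, we obtain the minimax rate as a function of the strength of both the instruments and the covariates. Without instruments, and with covariate coefficients bounded away from zero, the rate is $n^{-1/6}$. No estimator improves on this rate in any neighborhood of any interior point of $\mathcal S$.

Third, we derive limit laws and their consequences for inference. Along suitable sequences approaching $\mathcal S$, the ML estimator selects a false peak of the likelihood with probability close to one half. Its error is then of order $n^{-1/6}$, while its reported standard error is $O_p(n^{-1/3})$. The usual likelihood ratio (LR) test also over-rejects. Three degrees of freedom restore uniform asymptotic validity on compact sets of identified interior points.

Fourth, we quantify sensitivity to normality. With a relevant covariate and no instrument, a departure of size $\zeta$ from normal errors moves the pseudo-true treatment effect by at most a multiple of $\zeta^{1/3}$. An example attains this order.

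The closest work on weak instruments in these models is Han and McCloskey (2019). They study sequences that approach points where identification fails. The points of $\mathcal S$ with $\beta\neq0$ are identified, and only the information matrix degenerates there. Freedman and Sekhon (2010) document nearly flat likelihoods and prove identification results by limiting arguments. A recent preprint (arXiv:2612.27537) develops such arguments for sequential probit models without exclusion restrictions. We know of no earlier minimax rate for (1.1).

Slow pointwise rates under singular information are known from Lee and Chesher (1986), Rotnitzky et al. (2000), and work on the skew-normal family (Hallin and Ley, 2014). The limits in Theorem 4.1 have the form found by Rotnitzky et al.; our contribution there is to locate the singularities and determine their orders. A gap between pointwise and minimax rates also occurs in finite mixtures (Heinrich and Kahn, 2018). Our main device starts from HL19, who solve for the outcome probabilities that reproduce the data under a different correlation. We differentiate that construction with respect to the correlation.

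Section 2 gives the distance formula and Section 3 the minimax rates. Section 4 contains the asymptotic theory. Section 5 gives an example and the sensitivity analysis, and Section 6 concludes. All proofs are in the appendix.

## 2 The Strength of Identification

### 2.1 Assumptions

Let $V=(X,Z)\in\mathbb R^k\times\mathbb R^l$, with $k\ge1$ and $l\ge0$. When $l=0$ there is no instrument, and we read $\gamma$ as zero. Write $\theta=(\alpha_0,\alpha,\gamma,\beta_0,\beta,\delta,\rho)$.

**Assumption 1.** The data are $n$ independent draws of $(Y,D,V)$ from (1.1). The pair $(\varepsilon,\nu)$ is independent of $V$ and is standard bivariate normal with correlation $\rho$.

**Assumption 2.** (i) $V$ is bounded. (ii) Its law is at least a positive multiple of a product of probability measures $\mu_X\otimes\mu_Z$. The support of $\mu_X$ contains an interior point of its convex hull, and $\mu_Z$ has a nonsingular covariance matrix.

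**Assumption 3.** The parameter space $\Theta$ consists of all $\theta$ with $|\rho|\le\bar\rho$ and every other coordinate in $[-L,L]$, where $0<\bar\rho<1$ and $L\ge3$.

With scalar $X$ and no instrument, Assumption 2(ii) says that the support of $X$ has at least three points. The counterexample of HL19 shows that two are not enough. The assumption allows binary instruments. Our minimax lower bounds use only part (i).

We use the following summaries of $\theta$:
$$\lambda=|\alpha|+|\beta|,\qquad \kappa=\alpha-\rho\beta,\qquad \omega=\alpha_0-\rho(\beta_0+\delta/2).$$
The target $\tau(\theta)$ is any one of $\rho$, $\delta$, and the conditional ATE at a fixed $x$,
$$ATE(x)=\Phi(\beta_0+x'\beta+\delta)-\Phi(\beta_0+x'\beta).$$
Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $\Theta$, the law of $V$, and the target.

Let $p_\theta(y,d\mid v)=\Pr[Y=y,D=d\mid V=v]$, and define
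$$H(\theta,\theta^*)^2=E\sum_{y,d}\{p_\theta(y,d\mid V)-p_{\theta^*}(y,d\mid V)\}^2 .$$
The fitted probabilities are bounded away from zero. Hence $H^2$ is comparable to the squared Hellinger distance and to the Kullback–Leibler (KL) divergence.

### 2.2 Changing the Correlation

Write the indices as $a(v)=\alpha_0+x'\alpha+z'\gamma$ and $u_d(x)=\beta_0+x'\beta+\delta d$. Let $\Phi_2(\cdot,\cdot;r)$ be the standard bivariate normal distribution function with correlation $r$. For $r\in(-1,1)$, define $U_1(v,r)$ and $U_0(v,r)$ by
$$\Phi_2(U_1,a;r)=p_\theta(1,1\mid v),\qquad \Phi(U_0)-\Phi_2(U_0,a;r)=p_\theta(1,0\mid v).\tag{2.1}$$
The left sides have positive derivatives in $U_1$ and $U_0$, and ranges $(0,\Phi(a))$ and $(0,1-\Phi(a))$. The solutions therefore exist, are unique, and are smooth in $(\theta,v,r)$. At $r=\rho$ they equal $u_1$ and $u_0$.

These are the outcome indices that would fit the data exactly if the correlation were $r$. They need not have the form required by (1.1), so we linearize them. Let $\theta(t)$ have the same first stage as $\theta$, correlation $\rho+t$, and
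$$\beta_0(t)+\delta(t)d=U_d(0,\rho+t),\qquad \beta(t)=\tfrac12\sum_{d=0,1}\nabla_xU_d(0,\rho+t).$$
This is a smooth curve with $\theta(0)=\theta$. The gap between the two slopes is
$$G(\theta,t)=|\nabla_xU_1(0,\rho+t)-\nabla_xU_0(0,\rho+t)|.$$

### 2.3 The Distance between Two Models

**Theorem 2.1.** *Suppose Assumptions 1–3 hold. Let $\theta,\theta^*\in\Theta$ and $t=\rho^*-\rho$.*

*(i) Uniformly in $\theta$ and $\theta^*$,*
$$H(\theta,\theta^*)\asymp|\theta^*-\theta(t)|+|t||\gamma|+G(\theta,t)+|t|\big(|\kappa|^2+t^2|\beta|^2\big).\tag{2.2}$$

*(ii) If $\lambda\ge\lambda_0>0$, then, with constants that also depend on $\lambda_0$,*
$$H(\theta,\theta^*)\asymp|\theta^*-\theta(t)|+|t|\Big(|\gamma|+|\omega|\,\big|\kappa-\tfrac t2\beta\big|+|\kappa|^2+t^2\Big).\tag{2.3}$$

*(iii) If $\alpha_0=\beta_0+\delta/2=0$, then $G(\theta,t)=0$ for all $t$.*

The last three terms of (2.2) are three ways of detecting a wrong correlation. The implied indices may depend on $z$, have different slopes in the two treatment groups, or be curved in $x$. The slope gap can vanish through cancellation. The curvature cannot, because it accumulates with a constant sign as the correlation moves. This is the main step of the proof, and it follows from the convexity of the inverse Mills ratio.

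Since $|t|\lambda\le2(|\kappa|+|t||\beta|)$, part (i) gives
$$H(\theta,\theta^*)\gtrsim|\theta^*-\theta(t)|+|t|(|\gamma|+|\kappa|^2)+|t|^3\lambda^2.\tag{2.4}$$
Thus $\theta$ is identified whenever $(\alpha,\beta,\gamma)\ne0$. If $(\alpha,\beta,\gamma)=0$, all points of the curve $\theta(t)$ are observationally equivalent. Let $I(\theta)$ be the Fisher information matrix.

**Corollary 2.2.** *Under Assumptions 1–3, uniformly over interior $\theta$, the smallest eigenvalue of $I(\theta)$ is of exact order $(|\gamma|+|\omega||\kappa|+|\kappa|^2)^2$. The matrix is singular if and only if $\theta\in\mathcal S$, and its null space then has dimension one.*

With scalar $X$ and no instrument, $\mathcal S$ is a hypersurface. Every pair of slopes with $|\alpha|<\bar\rho|\beta|$ lies on it for one value of $\rho$.

## 3 ML Estimation and Minimax Rates

Let $\ell_n(\theta)=\sum_i\log p_\theta(Y_i,D_i\mid V_i)$, and let $\hat\theta_n$ be a global maximizer over $\Theta$. Define
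$$r_n(g,h)=\min\{1,\ (ng^2)^{-1/2},\ (nh^4)^{-1/6}\},\qquad \Theta(g,h)=\{\theta\in\Theta:|\gamma|\ge g,\ \lambda\ge h\}.$$

**Theorem 3.1.** *Suppose Assumptions 1–3 hold. Infima below are over all estimators.*

*(i) For all $n$ and all $\theta\in\Theta$,*
$$\big(E_\theta|\hat\theta_n-\theta|^2\big)^{1/2}\lesssim r_n(|\gamma|+|\kappa|^2,\ \lambda).$$

*(ii) Uniformly in $n\ge1$ and $g,h\in[0,1]$, with $g=0$ if $l=0$,*
$$\inf_{\hat\tau}\sup_{\theta\in\Theta(g,h)}\big(E_\theta|\hat\tau-\tau(\theta)|^2\big)^{1/2}\asymp r_n(g,h).$$
*The estimator $\tau(\hat\theta_n)$ attains this rate.*

*(iii) Let $\mathcal O$ be a neighborhood of a point of $\mathcal S$ that is interior to $\Theta$. Then*
$$\liminf_{n\to\infty}\ n^{1/6}\inf_{\hat\tau}\sup_{\theta\in\mathcal O}\big(E_\theta|\hat\tau-\tau(\theta)|^2\big)^{1/2}>0.$$

Part (ii) allows $g$ and $h$ to vary with $n$. Uniformly consistent estimation is therefore possible if and only if $n(g^2+h^4)\to\infty$. Instruments suffice once their coefficients are of larger order than $n^{-1/2}$, whereas covariates must exceed $n^{-1/4}$. For fixed $h>0$, an instrument improves the worst-case rate only when $g$ is of larger order than $n^{-1/3}$.

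## 4 Asymptotic Theory for the ML Estimator

Let $\dot\tau$ be the derivative of $\tau(\theta(t))$ at $t=0$. Appendix B shows that $\dot\tau\ne0$ on $\mathcal S$. Below, $N$, $N_1$ and $N_2$ are independent standard normal variables.

### 4.1 Fixed Parameter Values

**Theorem 4.1.** *Suppose Assumptions 1–3 hold and $\theta$ is interior to $\Theta$.*

*(i) If $\theta\notin\mathcal S$, then $\sqrt n(\hat\theta_n-\theta)\overset d\to\mathcal N(0,I(\theta)^{-1})$.*

*(ii) If $\theta\in\mathcal S$ and $\beta\neq0$, there is a constant $J=J(\theta)>0$ such that*
$$n^{1/4}|\hat\rho_n-\rho|\overset d\to\big(\max\{N,0\}/J\big)^{1/2}\quad\text{if }\omega\ne0,$$
$$n^{1/6}(\hat\rho_n-\rho)\overset d\to(N/J)^{1/3}\quad\text{if }\omega=0.$$
*In both cases $\tau(\hat\theta_n)-\tau(\theta)=\dot\tau(\hat\rho_n-\rho)+O_p\big((\hat\rho_n-\rho)^2+n^{-1/2}\big)$.*

At a typical fixed parameter value, then, the model is regular even without an instrument. The weakness suggested by HL19 is a failure of uniformity.

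### 4.2 Two Peaks of the Likelihood

When $\omega\neq0$, the pointwise rate $n^{-1/4}$ is faster than the local minimax rate $n^{-1/6}$. Formula (2.3) explains why. If $\kappa$ is a small multiple of $\beta$, the slope term vanishes both at $t=0$ and at the solution of $t\beta=2\kappa$. Only the cubic terms separate these two values.

To describe the consequences, let $\hat I_n$ be the sample average of the outer product of the scores at $\hat\theta_n$. Define
$$se_n=\big\{\nabla\tau(\hat\theta_n)'\hat I_n^{-1}\nabla\tau(\hat\theta_n)/n\big\}^{1/2},\qquad LR_n(\tau_0)=2\Big\{\ell_n(\hat\theta_n)-\sup_{\theta\in\Theta:\ \tau(\theta)=\tau_0}\ell_n(\theta)\Big\}.$$

**Theorem 4.2.** *Suppose Assumptions 1–3 hold. Let $\theta\in\mathcal S$ be interior to $\Theta$, with $\beta\ne0$ and $\omega\neq0$. For $b>0$ put $t_n=bn^{-1/6}$, and obtain $\theta_n$ from $\theta$ by setting $\alpha=(\rho+t_n/2)\beta$. Note that $\tau(\theta_n)=\tau(\theta)$. There is a constant $J'=J'(\theta)>0$ such that the following hold under $\theta_n$, with $\Delta=J'b^3$.*

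*(i) $\{\tau(\hat\theta_n)-\tau(\theta)\}/(\dot\tau t_n)$ converges in distribution to a Bernoulli variable with mean $\Phi(-\Delta/2)$.*

*(ii) $se_n=O_p(n^{-1/3})$.*

*(iii) $LR_n(\tau(\theta))\overset d\to N_1^2+\max\{0,\ 2\Delta N_2-\Delta^2\}$.*

The theorem applies, for example, when $\delta=\rho=0$ and $\alpha_0\neq0$. The treatment then has no effect, yet its $t$-statistic diverges on an event whose probability tends to $\Phi(-\Delta/2)$. Letting $b\downarrow0$ shows that the asymptotic size of the $t$-test is at least one half, for every fixed critical value. Part (iii) shows that the LR test with a $\chi^2_1$ critical value also over-rejects.

### 4.3 Uniformly Valid Inference

**Theorem 4.3.** *Suppose Assumptions 1–3 hold. Let $\Theta_0$ be a compact subset of the interior of $\Theta$ on which $(\alpha,\beta,\gamma)\neq0$. For every $q>0$,*
$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta_0}\Pr\nolimits_\theta[LR_n(\tau(\theta))>q]\le\Pr[\chi^2_3>q].$$
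*For every $\theta\in\Theta$, the root mean squared diameter of $\{\tau_0:LR_n(\tau_0)\le q\}$ is at most $C_q\,r_n(|\gamma|+|\kappa|^2,\lambda)$, where $C_q$ does not depend on $\theta$ or $n$.*

For a 95 percent confidence set, one replaces the critical value 3.84 by 7.82. No pretest of instrument strength is needed. The number three arises because the fitted probabilities along $\theta(t)$ form a cubic curve, up to a negligible error. Andrews and Mikusheva (2016) also use the geometry of a model to obtain robust critical values. We do not claim that our critical value is the smallest valid one.

## 5 An Example and Sensitivity Analysis

### 5.1 A Randomly Assigned Treatment with No Effect

Suppose there is no instrument and every coordinate of $\theta$ is zero except for $\beta\ne0$. The treatment is a fair coin with no effect, but the researcher allows for endogeneity. Here $\theta\in\mathcal S$ and $\omega=0$. With $\varpi=\phi^2/\{\Phi(1-\Phi)\}$, the constant in Theorem 4.1 is
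$$J=\frac16\sqrt{\frac2\pi}\Big(\frac4\pi-1\Big)\min_{c\in\mathbb R}\Big(E\big[\varpi(X'\beta)\{(X'\beta)^2-c\}^2\big]\Big)^{1/2}.\tag{5.1}$$

If $X$ is uniform on $\{-1,0,1\}$ and $\beta=1$, then $J\approx0.0127$. Evaluated at one million observations, the limit law puts the median of $|\hat\rho_n|$ near 0.38. This figure is an asymptotic approximation, not a simulation result. Halving it requires 64 times as many observations.

### 5.2 Departures from Normality

**Proposition 5.1.** *Suppose Assumptions 2–3 hold. Let the data follow (1.1) with the coefficients of $\theta\in\Theta$ and errors independent of $V$. Let $\theta^\circ$ maximize the expected bivariate probit log-likelihood over $\Theta$.*

*(i) Suppose the error law is within total variation distance $\zeta$ of the standard bivariate normal law with correlation $\rho$. Then*
$$|\theta^\circ-\theta|\lesssim\min\{1,\ \zeta/|\gamma|,\ (\zeta/\lambda^2)^{1/3}\},$$
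*where terms with a zero denominator are omitted.*

*(ii) Fix $\theta$ as in Section 5.1. There is $c>0$ such that the following holds for all small $\zeta>0$. Some error density lies within a factor $1\pm\zeta$ of the independent normal density and generates exactly the observable law of a bivariate probit model with $|\tau(\theta^\circ)|\ge c\,\zeta^{1/3}$.*

Part (ii) is a rigorous counterpart of the numerical example in HL19, although it perturbs the joint law and not only a marginal. The true effect is zero, and no specification test can reveal that the fitted effect is spurious.

## 6 Conclusions

Under Assumptions 1–3, functional form can replace an instrument in the bivariate probit model, but at a high price. With covariate coefficients bounded away from zero, the best uniform rate falls from $n^{-1/2}$ to $n^{-1/6}$. A small standard error does not rule out a second, equally plausible peak of the likelihood. Researchers who doubt their instruments should examine the whole profile likelihood and can use the confidence set of Theorem 4.3.

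The lower bounds for $\rho$ and the ATE also apply to any larger model containing the normal one. The upper bounds rely on normality and on Assumption 2(ii). We have not determined the rates for other copulas, for unknown marginals, or for designs with binary covariates.

## References

Andrews, I. and A. Mikusheva (2016). A geometric approach to nonlinear econometric models. *Econometrica* 84, 1249–1264.

Freedman, D. A. and J. S. Sekhon (2010). Endogeneity in probit response models. *Political Analysis* 18, 138–150.

Hallin, M. and C. Ley (2014). Skew-symmetric distributions and Fisher information: The double sin of the skew-normal. *Bernoulli* 20, 1432–1453.

Han, S. and S. Lee (2019). Estimation in a generalization of bivariate probit models with dummy endogenous regressors. *Journal of Applied Econometrics* 34, 994–1015. arXiv:1808.05792.

Han, S. and A. McCloskey (2019). Estimation and inference with a (nearly) singular Jacobian. *Quantitative Economics* 10, 1019–1068.

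Han, S. and E. Vytlacil (2017). Identification in a generalization of bivariate probit models with dummy endogenous regressors. *Journal of Econometrics* 199, 63–73.

Heckman, J. J. (1978). Dummy endogenous variables in a simultaneous equation system. *Econometrica* 46, 931–959.

Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* 46, 2844–2870.

*Identification and maximum likelihood estimation of sequential multivariate probit models and their extensions* (2026). Preprint, arXiv:2612.27537.

Lee, L.-F. and A. Chesher (1986). Specification testing when score test statistics are identically zero. *Journal of Econometrics* 31, 121–149.

Liu, X. and Y. Shao (2003). Asymptotics for likelihood ratio tests under loss of identifiability. *Annals of Statistics* 31, 807–832.

Mourifié, I. and R. Méango (2014). A note on the identification in two equations probit model with dummy endogenous regressor. *Economics Letters* 125, 360–363.

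Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41, 351–360.

Rotnitzky, A., D. R. Cox, M. Bottai and J. Robins (2000). Likelihood-based inference with singular information matrix. *Bernoulli* 6, 243–284.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Annals of Mathematical Statistics* 24, 130–132.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wilde, J. (2000). Identification of multiple equation probit models with endogenous dummy regressors. *Economics Letters* 69, 309–312.

# Appendix

Fix a closed cube $\mathcal C$ whose interior contains the origin and the support of $V$. For a function $f(y,d,v)$, let $\|f\|_m$ be the largest of its four $C^m(\mathcal C)$ norms. By smoothness and compactness, all indices below stay in a fixed bounded set.

## A Proofs of Results in Section 2

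### A.1 A Differential Equation for the Implied Indices

We use two classical facts:

- The inverse Mills ratio $\Lambda=\phi/\Phi$ satisfies $\Lambda'<0$ and $\Lambda''>0$ on $\mathbb R$ (Sampford, 1953).
- The derivative $\partial_r\Phi_2$ equals the bivariate normal density (Plackett, 1954).

Put $\sigma=\sqrt{1-r^2}$ and $w=(a-ru)/\sigma$. Then
$$\partial_u\Phi_2(u,a;r)=\phi(u)\Phi(w),\qquad \partial_r\Phi_2(u,a;r)=\phi(u)\phi(w)/\sigma.$$
Write $e=2d-1$ and $w_d=(a-rU_d)/\sigma$. Differentiating (2.1) in $r$ gives
$$\partial_rU_d=-e\,\Lambda(ew_d)/\sigma.\tag{A.1}$$

Let $c_d=-\Lambda'(ew_d)/\sigma^2$, which is positive and of exact order one. Let $\kappa_d=\alpha-r\nabla_xU_d$. Differentiating (A.1) in $x$ gives
$$\partial_r\nabla_xU_d=c_d\kappa_d,\qquad \partial_r\nabla_x^2U_d=-rc_d\nabla_x^2U_d-e\,\sigma^{-3}\Lambda''(ew_d)\,\kappa_d\kappa_d'.\tag{A.2}$$
The initial values at $r=\rho$ are $\beta$ and $0$.

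**Lemma A.1.** *Let $K=|\kappa|+|t||\beta|$. At $r=\rho+t$, the following hold uniformly over $\theta\in\Theta$, $|r|\le\bar\rho$ and $v\in\mathcal C$.*

*(a) Every $v$-derivative of $U_d$ of a fixed order $j\ge2$ is $O(|t|(K+|\gamma|)^2)$.*

*(b) $\nabla_zU_d$ is $t\gamma$ times a positive scalar of exact order one.*

*(c) For every $\xi\in\mathbb R^k$,*
$$-e\,\mathrm{sign}(t)\,\xi'\nabla_x^2U_d\,\xi\asymp|t|\{(\xi'\kappa)^2+t^2(\xi'\beta)^2\}.$$

*(d) $\nabla_xU_d=\beta+c_d(v,\rho)\,t(\kappa-t\beta/2)+O(t^2K)$.*

*Proof.* Let $r=\rho+s$, with $s$ running from $0$ to $t$.

(a) By (A.1), the $r$-derivative of $U_d-u_d$ is a smooth function of $(a-ru_d,\ U_d-u_d,\ r)$. The first argument is affine in $v$, with gradient $(\kappa-s\beta,\gamma)=O(K+|\gamma|)$. Differentiating $j\ge1$ times in $v$ gives a linear equation for $\nabla_v^j(U_d-u_d)$ with a bounded coefficient and zero initial value. By the chain rule and induction on $j$, its forcing term is $O((K+|\gamma|)^j)$. Gronwall's inequality gives $\nabla_v^j(U_d-u_d)=O(|s|(K+|\gamma|)^j)$. This proves (a), since $u_d$ is affine and $K+|\gamma|$ is bounded.

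(b) We have $\partial_r\nabla_zU_d=c_d\gamma-rc_d\nabla_zU_d$, with zero initial value. The solution is $\gamma$ times the integral of $c_d$ against a positive integrating factor of exact order one.

(c) The first equation in (A.2) can be written as
$$\partial_r(\nabla_xU_d-\beta)=c_d(\kappa-s\beta)-rc_d(\nabla_xU_d-\beta).$$
Take the inner product with $\xi$ and apply Gronwall's inequality. This gives
$$\xi'\kappa_d=\xi'\kappa-s\,\xi'\beta+O\big(|s|(|\xi'\kappa|+|s||\xi'\beta|)\big).\tag{A.3}$$
By the second equation in (A.2) and $\Lambda''>0$, the left side of (c) is comparable to $|\int_0^t(\xi'\kappa_d)^2ds|$.

On the interval between $0$ and $t$, the affine function $\xi'\kappa-s\xi'\beta$ has $L^2$ norm comparable to $|t|^{1/2}(|\xi'\kappa|+|t||\xi'\beta|)$. The remainder in (A.3) has norm at most a multiple of $|t|$ times this quantity. This proves (c) for $|t|\le t_0$, a small constant.

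For $|t|>t_0$, the lower bound follows by keeping only the initial part of the integral, of length $t_0$. The upper bound follows from (A.3).

(d) By (A.3), $\kappa_d=\kappa-s\beta+O(|s|K)$. Also $c_d(v,r)=c_d(v,\rho)+O(|s|)$. Integrate the first equation in (A.2). ∎

### A.2 Curvature Is Visible on the Support

**Lemma A.2.** *Fix $0<c\le C$. Let $M$ be positive semidefinite, and let $f$ be a $C^2$ function with $cM\le-\nabla^2f\le CM$ on the $x$-projection of $\mathcal C$. The $L^2(\mu_X)$ distance from $f$ to the affine functions is at least $c'\operatorname{tr}M$, where $c'>0$ does not depend on $f$ or $M$.*

*Proof.* Suppose not. After scaling, there are pairs $(f_j,M_j)$ with $\operatorname{tr}M_j=1$ whose distances tend to zero. Subtract from $f_j$ its tangent plane at the origin. The functions are then bounded in $C^2$.

Along a subsequence, $f_j\to f$ uniformly and $M_j\to M\ne0$. The limit $f$ agrees with an affine function on the support of $\mu_X$, and $f(x)+\frac c2x'Mx$ is concave.

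By Assumption 2(ii), some support point can be written as $x_0=\sum_i\pi_ix_i$. Here the $\pi_i$ are positive and sum to one, the $x_i$ are finitely many support points, and the vectors $x_i-x_0$ span $\mathbb R^k$. Jensen's inequality gives
$$0=f(x_0)-\sum_i\pi_if(x_i)\ge\frac c2\sum_i\pi_i(x_i-x_0)'M(x_i-x_0)>0,$$
a contradiction. ∎

### A.3 Proof of Theorem 2.1

(i) For fixed $r$, consider the map
$$(a,u_0,u_1)\mapsto\big(\Phi(a),\ \Phi(u_0)-\Phi_2(u_0,a;r),\ \Phi_2(u_1,a;r)\big).$$
It is a smooth bijection from $\mathbb R^3$ onto an open convex set. Its Jacobian is triangular with a positive diagonal. It is therefore bi-Lipschitz on compact sets, uniformly in $|r|\le\bar\rho$.

At $r=\rho^*$, the indices $(a,U_0,U_1)$ produce $p_\theta$, and the indices $(a^*,u_0^*,u_1^*)$ of $\theta^*$ produce $p_{\theta^*}$. Hence
$$H\asymp\|a-a^*\|_{L^2}+\sum_d\|U_d(\cdot,\rho^*)-u_d^*\|_{L^2}.\tag{A.4}$$

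By Lemma A.1(b),
$$|U_d(x,z,\rho^*)-U_d(x,\tilde z,\rho^*)|\gtrsim|t||\gamma'(z-\tilde z)|.$$
The index $u_d^*$ does not depend on $z$. Squaring and integrating against $\mu_X\otimes\mu_Z\otimes\mu_Z$ therefore gives $H\gtrsim|t||\gamma|$.

Next fix $z$. By Lemma A.1(c), Lemma A.2 applies to $e\,\mathrm{sign}(t)U_d$ with $M=|t|(\kappa\kappa'+t^2\beta\beta')$. Integrating over $z$ gives $H\gtrsim|t|K^2$.

Let $T_d(x)=U_d(0,\rho^*)+x'\nabla_xU_d(0,\rho^*)$. By Lemma A.1(a) and (b), for every fixed $m$,
$$\|U_d-T_d\|_m\lesssim|t||\gamma|+|t|K^2.\tag{A.5}$$
We have just shown that the right side is $O(H)$. So (A.4) gives $\|T_d-u_d^*\|_{L^2}\lesssim H$.

The second moment matrix of $(1,V)$ is nonsingular. Thus the coefficients of the affine functions $a-a^*$, $T_0-u_0^*$ and $T_1-u_1^*$ are $O(H)$. Their total size is comparable to $|\theta^*-\theta(t)|+G(\theta,t)$. This proves the lower bound in (2.2).

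Conversely, (A.5) shows that the $C^m$ norms of $a-a^*$ and $U_d-u_d^*$ are at most a multiple of the right side of (2.2). The probabilities are smooth functions of the indices, so the same bound holds for $\|p_{\theta^*}-p_\theta\|_m$. This proves the upper bound, without using Assumption 2(ii). Combining the two bounds also gives, for every fixed $m$,
$$\|p_{\theta^*}-p_\theta\|_m\lesssim H(\theta,\theta^*).\tag{A.6}$$

(ii) At $v=0$ and $r=\rho$, we have $w_1+w_0=2\omega/\sigma$ and
$$c_1-c_0=\{\Lambda'(-w_0)-\Lambda'(w_1)\}/\sigma^2.$$
Since $\Lambda''>0$, it follows that $|c_1-c_0|\asymp|\omega|$. Lemma A.1(d) gives
$$G(\theta,t)=|c_1-c_0|\,|t|\,|\kappa-t\beta/2|+O(t^2K).\tag{A.7}$$
If $\lambda\ge\lambda_0$, then $|t|\le2K/\lambda_0$. The remainder in (A.7) is then $O(|t|K^2)$, and $K\asymp|\kappa|+|t|$. Substituting in (2.2) proves (2.3).

(iii) At $v=0$ we have $a=0$ and $u_0=-u_1$. Uniqueness of solutions of (A.1) gives $U_0(0,r)=-U_1(0,r)$ for all $r$. Hence $c_0(0,r)=c_1(0,r)$. By (A.2), the two slopes solve the same initial value problem. ∎

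### A.4 Proof of Corollary 2.2

Let $\xi$ be a direction in parameter space, with $\rho$-coordinate $\xi_\rho$. Put $\theta^*=\theta+s\xi$ in (2.2), use (A.7), divide by $|s|$, and let $s\to0$. With $\dot\theta$ the derivative of $\theta(t)$ at zero,
$$(\xi'I(\theta)\xi)^{1/2}\asymp|\xi-\xi_\rho\dot\theta|+|\xi_\rho|(|\gamma|+|\omega||\kappa|+|\kappa|^2).$$
The vector $\dot\theta$ is bounded and has $\rho$-coordinate one. So the right side is at least a multiple of $|\xi|(|\gamma|+|\omega||\kappa|+|\kappa|^2)$, and $\xi=\dot\theta$ attains this order. On $\mathcal S$, the right side vanishes exactly for multiples of $\dot\theta$. ∎

## B Proof of Theorem 3.1

### B.1 Upper Bounds

From now on, fix an integer $m>(k+l)/2$. Let $\mathbb G_n$ be the empirical process, and put $\Xi_n=\sup_{\|f\|_m\le1}|\mathbb G_nf|$.

The unit ball of $C^m(\mathcal C)$ is bounded in the Sobolev Hilbert space of order $m$. Point evaluations are uniformly bounded functionals on that space. So $\mathbb G_n$ is a normalized sum of independent, centered, bounded elements of a Hilbert space, and $E\,\Xi_n^2\lesssim1$.

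By (A.6), $\|\log(p_{\theta^*}/p_\theta)\|_m\lesssim H$. The mean of this function under $\theta$ is at most $-cH^2$. Therefore
$$\ell_n(\theta^*)-\ell_n(\theta)\le-cnH^2+C\sqrt n\,H\,\Xi_n.$$
It follows that, for $q\ge0$,
$$\ell_n(\theta^*)\ge\ell_n(\theta)-q\quad\Longrightarrow\quad\sqrt n\,H(\theta,\theta^*)\lesssim\Xi_n+\sqrt q.\tag{B.1}$$

Since $|\theta(t)-\theta|\lesssim|t|$, inequality (2.4) gives
$$|\theta^*-\theta|\lesssim H+\min\Big\{1,\ \frac{H}{|\gamma|+|\kappa|^2},\ \Big(\frac H{\lambda^2}\Big)^{1/3}\Big\},\tag{B.2}$$
where terms with a zero denominator are omitted. Apply (B.1) and (B.2) to $\hat\theta_n$, with $q=0$. Part (i) follows from Jensen's inequality and $n^{-1/2}\lesssim r_n$. The target is Lipschitz, so the upper bound in part (ii) follows too.

### B.2 Lower Bounds

Suppose $\kappa=0$. By (A.1) and (A.2), at $t=0$ the treated intercept of $\theta(t)$ has a negative derivative, the untreated intercept has a positive derivative, and the slope has derivative zero. Thus $\dot\tau<0$ for $\delta$ and for the ATE, while $\dot\tau=1$ for $\rho$. By compactness, there is $t_0>0$ such that
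$$|\tau(\theta(t))-\tau(\theta)|\gtrsim|t|\quad\text{whenever }|\kappa|\le t_0\text{ and }|t|\le t_0.\tag{B.3}$$

We use Le Cam's two-point method. If two laws have KL divergence at most $C$, every test between them errs with probability at least $\exp(-C)/4$ under one of them (Tsybakov, 2009, Theorem 2.2). It therefore suffices to find two parameter values with $H\lesssim n^{-1/2}$ whose targets differ by the claimed order.

For part (ii), take $|\beta|=2h$ and $|\gamma|=g$, and set all other coordinates to zero. Let $t=t_0r_n(g,h)$. Lemma A.1(d) gives $\beta(t)=\beta+O(t^2|\beta|)$. After reducing $t_0$ if necessary, both $\theta$ and $\theta(t)$ belong to $\Theta(g,h)$. By Theorem 2.1(i) and (iii),
$$H(\theta,\theta(t))\lesssim tg+t^3h^2\lesssim n^{-1/2}.$$
Now apply (B.3).

For part (iii), let $t_n=n^{-1/6}$. Obtain $\theta_n$ from the given point by setting $\alpha=(\rho+t_n/2)\beta$, so that $\kappa=t_n\beta/2$. By (A.7) and (2.2), $H(\theta_n,\theta_n(t_n))\lesssim t_n^3=n^{-1/2}$. Both points eventually lie in $\mathcal O$, and (B.3) applies. ∎

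## C Proofs of Results in Section 4

### C.1 Local Approximation of the Likelihood

Let the true values $\theta_n$ converge to an interior point $\theta$. Write $\|\cdot\|$ for the $L^2$ norm under $\theta$, and $\dot\ell$ for the score at $\theta$. Call a sequence $\theta_n^*$ *local* if $\sqrt nH(\theta_n,\theta_n^*)$ is bounded. As in the generalized score approach of Liu and Shao (2003), we expand in the likelihood ratio itself. Define
$$f_{\theta^*}=\sqrt n\,(p_{\theta^*}/p_{\theta_n}-1),\qquad \Gamma_n(f)=2\mathbb G_nf-\|f\|^2.$$

**Lemma C.1.** *Let the compact sets $\mathcal A_n\subset\Theta$ contain a local sequence. Let $\mathcal F$ be a nonempty closed convex subset of a finite-dimensional space of $C^m$ functions.*

*(a) Suppose the $C^m$ distance from $f_{\theta_n^*}$ to $\mathcal F$ tends to zero for every local sequence in $\mathcal A_n$. Then*
$$2\max_{\mathcal A_n}\{\ell_n-\ell_n(\theta_n)\}\le\sup_{\mathcal F}\Gamma_n+o_p(1).$$

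*(b) Suppose every element of $\mathcal F$ is the $C^m$ limit of $f_{\theta_n^*}$ along such a sequence, and $\|\cdot\|$ is a norm on the span of $\mathcal F$. Then the reverse inequality holds.*

*(c) Under both conditions, $f_{\theta^*}$ at a maximizer over $\mathcal A_n$ differs by $o_p(1)$ from the maximizer of $\Gamma_n$ over $\mathcal F$.*

*Proof.* On $\{\sqrt nH\le M\}$, the norms $\|f_{\theta^*}\|_m$ are bounded, by (A.6). Each $f_{\theta^*}$ has mean zero under $\theta_n$. Expand $\log(1+f/\sqrt n)$ to second order, and use $|\mathbb G_nf^2|\lesssim\Xi_n\|f\|_m^2$. This gives, uniformly on that set,
$$2\{\ell_n(\theta^*)-\ell_n(\theta_n)\}=\Gamma_n(f_{\theta^*})+o_p(1).$$

The maximum over $\mathcal A_n$ is thus bounded below in probability. By (B.1), its maximizers satisfy $\sqrt nH=O_p(1)$. On bounded subsets of $C^m$, the function $\Gamma_n$ has a Lipschitz constant that is $O_p(1)$. This proves (a).

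For (b), the maximizer of $\Gamma_n$ over $\mathcal F$ is $O_p(1)$. Cover a large bounded part of $\mathcal F$ by a finite net, and approximate each point of the net by a local sequence. Part (c) follows from (a), (b) and the strong concavity of $\Gamma_n$. ∎

All limits of the functions $f_{\theta_n^*}$ are bounded and have mean zero under $\theta$. By the Lindeberg theorem, $\mathbb G_n$ applied to finitely many orthonormal functions in their span converges to independent standard normal variables.

**The regular case.** Suppose $\theta\notin\mathcal S$. By (B.2), local sequences satisfy $\theta_n^*-\theta_n=O(n^{-1/2})$. Hence $f_{\theta_n^*}=\sqrt n(\theta_n^*-\theta_n)'\dot\ell+o(1)$.

Lemma C.1 applies to $\Theta$ with $\mathcal F$ the span of the scores, which proves Theorem 4.1(i). It also applies to the restricted set
$$\mathcal R_n=\{\theta^*\in\Theta:\tau(\theta^*)=\tau(\theta_n)\}.$$
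Since $\nabla\tau\neq0$, the corresponding $\mathcal F$ is a subspace of codimension one. Thus $LR_n(\tau(\theta_n))\overset d\to\chi_1^2$.

**The singular case.** Suppose $\theta\in\mathcal S$ and $\beta\ne0$. Write a local sequence as $\theta_n^*=\theta_n(t)+\eta/\sqrt n$, where $\eta$ has $\rho$-coordinate zero. By (2.4), $t=O(n^{-1/6})$ and $\eta=O(1)$. Put $F(\theta,t)=p_{\theta(t)}/p_\theta-1$. Then, in $C^m$,
$$f_{\theta_n^*}=\sqrt nF(\theta_n,t)+\eta'\dot\ell+o(1).\tag{C.1}$$
Let $\mathcal T$ be the space of the functions $\eta'\dot\ell$. By (2.2), $\|\eta'\dot\ell\|\asymp|\eta|$.

We claim that $\mathcal R_n$ satisfies both conditions of Lemma C.1 with $\mathcal F=\mathcal T$. The restriction reads $(\dot\tau+o(1))t+O(n^{-1/2})=0$, so it forces $t=O(n^{-1/2})$. Conversely, for each fixed $\eta$, the intermediate value theorem provides such a $t$ that meets the restriction. By (2.3) and (A.6), $\partial_tF(\theta,0)=0$. Hence $\sqrt nF(\theta_n,t)\to0$ for these $t$, and the claim follows from (C.1).

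### C.2 Proof of Theorem 4.1(ii)

Take $\theta_n=\theta$. Let $j=2$ if $\omega\neq0$, and $j=3$ if $\omega=0$. By (2.3) and (A.6), $\|F(\theta,t)\|_m\lesssim|t|^j$. Smoothness gives $F(\theta,t)=t^jA+O(|t|^{j+1})$ for some function $A$.

With $\chi=\sqrt n\,t^j$, expansion (C.1) becomes
$$f_{\theta_n^*}=\chi A+\eta'\dot\ell+o(1).$$
Every $\eta$ is attainable. So is every $\chi\ge0$ when $j=2$, and every real $\chi$ when $j=3$.

Passing to the limit in the lower bound of (2.3) gives $\|\chi A+\eta'\dot\ell\|\gtrsim|\chi|+|\eta|$, with a constant depending on $\theta$. So the residual $A^\perp$ from projecting $A$ on $\mathcal T$ has norm $J>0$.

By Lemma C.1(c), $\sqrt n(\hat\rho_n-\rho)^j$ equals $\mathbb G_nA^\perp/J^2+o_p(1)$ when $j=3$. When $j=2$, it equals the positive part of this expression, up to $o_p(1)$. This gives the two limits. The expansion of $\tau$ follows from $\hat\theta_n=\theta(\hat\rho_n-\rho)+O_p(n^{-1/2})$. ∎

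### C.3 Proof of Theorem 4.2

Constants in this proof may depend on $\theta$. Let $\theta^{[s]}$ be $\theta$ with $\alpha=(\rho+s/2)\beta$, so that $\theta_n=\theta^{[t_n]}$. Formula (2.3) reads
$$\sqrt n\,H(\theta_n,\theta^*)\asymp|\eta|+\sqrt n\,|t|\big(|t-t_n|+t_n^2+t^2\big).\tag{C.2}$$

The function $F(\theta^{[s]},t)/t$ is smooth in $(s,t)$. By (2.3) and (A.6), its $C^m$ norm is $O(|t-s|+s^2+t^2)$. Expanding it around $t=s$ gives functions $A$ and $B$ such that
$$F(\theta^{[s]},t)=t(t-s)\{A+O(|s|+|t|)\}+ts^2\{B+O(|s|)\}.$$

Along a local sequence, $\chi=\sqrt n\,t(t-t_n)$ is bounded, while $\sqrt n\,t_n^2\to\infty$. Divide $\Theta$ into $\mathcal A_n^0=\{t\le t_n/2\}$ and $\mathcal A_n^1=\{t\ge t_n/2\}$. A local sequence in $\mathcal A_n^i$ must then have $t/t_n\to i$. By (C.1),
$$f_{\theta_n^*}=\chi A+\eta'\dot\ell+i\,b^3B+o(1).$$
Solving the quadratic for $t$ shows that every $(\chi,\eta)$ is attainable in each of the two sets. Passing to the limit in (C.2) gives
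$$\|\chi A+\eta'\dot\ell+i\,b^3B\|\gtrsim|\chi|+|\eta|+i\,b^3.$$
Hence $A$ and $B$ are linearly independent modulo $\mathcal T$ in $L^2$.

Let $A^\perp$ be the residual of $A$ on $\mathcal T$, and let $B^\perp$ be the residual of $B$ on $\mathcal T+\mathbb RA$. Put $J'=\|B^\perp\|$ and
$$N_{1n}=\mathbb G_nA^\perp/\|A^\perp\|,\qquad N_{2n}=\mathbb G_nB^\perp/J',\qquad Q_n=\sup_{\mathcal T}\Gamma_n.$$
By Lemma C.1, the maxima of $2\{\ell_n-\ell_n(\theta_n)\}$ over $\mathcal R_n$, $\mathcal A_n^0$ and $\mathcal A_n^1$ are, up to $o_p(1)$,
$$Q_n,\qquad Q_n+N_{1n}^2,\qquad Q_n+N_{1n}^2+2\Delta N_{2n}-\Delta^2.$$
This proves (iii). It also shows that $\Pr[\hat\theta_n\in\mathcal A_n^1]\to\Pr[N_2>\Delta/2]$. Part (i) follows, because $\tau(\hat\theta_n)-\tau(\theta_n)=\dot\tau(\hat\rho_n-\rho)+o_p(t_n)$.

For (ii), Lemma A.1(d) shows that the value of $\kappa$ at $\hat\theta_n$ is
$$\{t_n/2-(\hat\rho_n-\rho)\}\beta+o_p(t_n)=\pm t_n\beta/2+o_p(t_n).$$
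The value of $\omega$ at $\hat\theta_n$ has a nonzero limit. By Corollary 2.2, the smallest eigenvalue of $I(\hat\theta_n)$ is at least a multiple of $t_n^2$, with probability tending to one.

It remains to pass to $\hat I_n$. Let $\psi$ be the score at any interior $\theta^*$ in a direction $\xi$. Differentiating (A.6) gives $\|\psi^2\|_m\lesssim\xi'I(\theta^*)\xi$. The mean of $\psi^2$ under $\theta_n$ is comparable to $\xi'I(\theta^*)\xi$. Its sample mean therefore has relative error $O(\Xi_n/\sqrt n)$, uniformly in $\theta^*$ and $\xi$. Thus $se_n=O_p(n^{-1/2}/t_n)=O_p(n^{-1/3})$. ∎

### C.4 Proof of Theorem 4.3

The diameter bound follows from (B.1) and (B.2). For the size bound, it suffices to show that every sequence of sample sizes and true values $\theta_n\in\Theta_0$ has a subsequence along which the bound holds. We may assume $\theta_n\to\theta\in\Theta_0$. The regular case was treated in Section C.1, so let $\theta\in\mathcal S$. Then $\beta\ne0$.

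Along local sequences, $\sqrt n\,t^4\to0$. Replace $F(\theta_n,t)$ in (C.1) by its cubic Taylor polynomial in $t$, which has no constant term. This shows that $f_{\theta_n^*}$ is within $o(1)$ of a linear space $\mathcal L_n$ of dimension at most $\dim\mathcal T+3$. The space does not depend on the local sequence.

For a given subsequence, consider the span of all $C^m$ limits of $f_{\theta_n^*}$ along local sequences. This span contains $\mathcal T$. Its dimension is at most $\dim\mathcal T+3$, because linearly independent limits are approximated by linearly independent elements of $\mathcal L_n$. Choose a subsequence that maximizes the dimension, and call the span $\mathcal L$.

Passing to a further subsequence can only enlarge the span, so it leaves $\mathcal L$ unchanged. By (A.6), the functions $f_{\theta_n^*}$ along a local sequence are bounded in $C^{m+1}$, and hence relatively compact in $C^m$. All their cluster points lie in $\mathcal L$, so their distance to $\mathcal L$ tends to zero.

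Apply Lemma C.1(a) to $\Theta$ with $\mathcal F=\mathcal L$, and Lemma C.1(b) to $\mathcal R_n$ with $\mathcal F=\mathcal T$. We obtain
$$LR_n(\tau(\theta_n))\le\sup_{\mathcal L}\Gamma_n-\sup_{\mathcal T}\Gamma_n+o_p(1).$$
The right side converges in distribution to a chi-squared variable with at most three degrees of freedom. ∎

## D Proofs of Results in Section 5

### D.1 Derivation of (5.1)

Put $u=x'\beta$. In this example $w_d=O(|r|)$ and $\kappa_d=-r\beta+O(r^2)$. By (A.2),
$$\nabla_x^2U_d(x,t)=-e\Lambda''(0)\beta\beta't^3/3+O(t^4).$$
Since $G=0$, the outcome index of $\theta(t)$ in group $d$ is the tangent plane of $U_d$ at the origin. It exceeds $U_d$ by $e\Lambda''(0)u^2t^3/6+O(t^4)$.

The function $A$ of Section C.2 is therefore $e\Lambda''(0)u^2/6$ times the probit score of the outcome index. That score has conditional variance $\varpi(u)$ and is orthogonal to the first-stage scores. The scores for $(\beta_0,\delta,\beta)$ span its products with $1$, $e$ and $X$.

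Here $e=2D-1$ is a fair sign independent of $X$. So only the product with $e$ contributes to the projection of $A$ on $\mathcal T$. Finally, $\Lambda'(w)=-\Lambda(w)\{w+\Lambda(w)\}$ gives $\Lambda''(0)=\sqrt{2/\pi}\,(4/\pi-1)$. ∎

### D.2 Proof of Proposition 5.1

(i) The true cell probabilities differ from $p_\theta$ by at most $\zeta$. Their KL divergence from $p_\theta$ is thus $O(\zeta^2)$, and their divergence from $p_{\theta^\circ}$ is no larger. Pinsker's inequality and the triangle inequality give $H(\theta,\theta^\circ)\lesssim\zeta$. Now apply (B.2).

(ii) Since $\alpha=0$, equation (A.2) shows that $\beta(t)$ is a multiple of $\beta$. Under $\theta(t)$, the treatment is still a fair coin independent of $X$, and we can write
$$\Pr[Y=1\mid D=d,X=x]=\Phi(u)+\psi_d(u),\qquad u=x'\beta.$$
By Theorem 2.1 and (A.6), $\psi_d$ has $C^1$ norm $O(|t|^3)$ on the interval $\{x'\beta:x\in\mathcal C\}$.

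Choose a fixed smooth cutoff $\vartheta$ that is supported inside this interval and equals one on the support of $X'\beta$. For small $t$, the function $F_d=\Phi+\vartheta\psi_d$ is a distribution function, and $F_d'/\phi=1+O(|t|^3)$ uniformly.

Let $\nu$ be standard normal. Given $\nu$, draw $\varepsilon$ from $F_1$ if $\nu\le0$ and from $F_0$ otherwise. With these errors and the coefficients of $\theta$, model (1.1) generates exactly $p_{\theta(t)}$. By (2.4), $\theta^\circ=\theta(t)$. Take $t$ to be a small multiple of $\zeta^{1/3}$, and apply (B.3) together with $\tau(\theta)=0$. ∎
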